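\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,natbib}
\setcitestyle{authoryear,open={(},close={)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cJ{\mathcal{J}}
\def\cU{\mathcal{U}}
\def\cR{\mathcal{R}}
\def\err{\mathrm{err}}
\def\Var{\mathrm{Var}}
\def\bayes{\exp\left(-(1+o(1))\frac{\omega}{8}\right)}

\begin{document}
\title{Batch correction is computationally easier than clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-based batch correction clusters the cells and then removes one shift from each
cluster in each batch. Cao and Ma proved that this strategy is rate optimal in fixed
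dimension, given a good initial clustering. When the dimension $d$ grows and the
covariance is unknown, clustering $K$ Gaussians is believed to be intractable with
fewer than about $d^K$ cells. We ask whether batch correction inherits this barrier.

It has a lower barrier of its own. For well-separated clusters with a common unknown
covariance, we give a polynomial-time correction that is consistent from about
$d^{K/2}$ cells when the batches have the same cell type composition, and from about
$d^{K-1/2}$ cells when the compositions are arbitrary. We determine its error rate and
match it, up to a factor $d^{o(1)}$, with statistical query and low-degree lower bounds.
Above the same thresholds, any cluster-specific batch effect of non-negligible size
makes optimal clustering itself feasible in polynomial time.
\end{abstract}

\section{Introduction}

The technical shift between two single-cell experiments usually varies with cell
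type. Methods such as Harmony \citep{harmony} therefore alternate between grouping
cells and estimating a shift for each group. \citet{caoma} gave this practice a
decision-theoretic basis. They introduced a Gaussian mixture model with
cluster-specific batch effects and a loss that compares a correction with that of an
oracle. They bounded the minimax loss from below by a multiple of the misclustering
risk, and showed that a hard EM algorithm, MoDaH, attains the resulting rate. Their
analysis builds on \citet{chenzhang}. It keeps the dimension fixed and assumes an
initial clustering with vanishing error.

In high dimension such a clustering can be out of reach. For two clusters with an
unknown common covariance, about $d$ observations suffice in principle, but efficient
methods appear to need about $d^2$ \citep{ddw}. For $K$ clusters, the ``parallel
pancakes'' of \citet{dks} agree with a single Gaussian in $2K-1$ moments, which moves
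the barrier to $d^K$. This raises a question that, to our knowledge, has not been
studied: \emph{can batch effects be corrected efficiently at sample sizes where cells
cannot be clustered efficiently?}

They can, and Table \ref{tab} gives the thresholds. The reason is a dichotomy. If all
clusters in a batch move together, centering the batch corrects it and labels are
unnecessary. If they move differently, the batches differ in a moment of low order.
We show that this difference always exposes a direction along which some clusters
separate, and that one such direction is enough to find the others at no extra cost in
sample size.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Task & Unlimited time & Efficient & Efficient, $K=2$\\
\midrule
Clustering & $d$ & $d^{K}$ & $d^2$\\
Batch correction, arbitrary compositions & $d$ & $d^{K-1/2}$ & $d^{3/2}$\\
Batch correction, equal compositions & $d$ & $d^{K/2}$ & $d$\\
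\bottomrule
\end{tabular}
\caption{Worst-case sample size thresholds. Efficient thresholds are attained in
polynomial time and are necessary for statistical query algorithms. Those in the last
two rows are the contribution of this paper.}
\label{tab}
\end{table}

Among results for a single dataset, \citet{buhai} and \citet{anderson} obtain partial
and then full clustering from $d^{O(\log(1/\alpha))}$ observations when all weights
are at least $\alpha$, and \citet{bui} studies statistical rates without separation.
For several related datasets, \citet{tian} analyze a penalized EM algorithm from a
suitable initialization, and \citet{chakraborty} find transfer thresholds for clustering
under spherical noise. Contrasting moments between datasets is an established idea
\citep{zou,abid}. None of these works determines the computational cost of removing
batch effects.

\subsection{Model and Problem Formulation}

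\paragraph{Model}
We use the model of \citet{caoma} with a common covariance and random labels. There
are $B$ batches of $n/B$ independent cells. Cell $i$ of batch $b$ has an unobserved
label $a_{bi}\in[K]$ with $\mathbb P(a_{bi}=k)=w_{bk}$, and
\begin{equation}\label{eq:model}
X_{bi}=m_{ba_{bi}}+\Sigma^{1/2}Z_{bi},\qquad m_{bk}=\mu_k+\beta_{bk},\qquad
Z_{bi}\sim\cN(0,I_d),
\end{equation}
with $Z_{bi}$ independent of the label. The batch effects are normalized by
$\sum_b w_{bk}\beta_{bk}=0$. Equivalently,
\begin{equation}\label{eq:beta}
\beta_{bk}=\sum_{b'}\pi_{b'k}(m_{bk}-m_{b'k}),\qquad
\pi_{bk}=\frac{w_{bk}}{\sum_{b'}w_{b'k}}.
\end{equation}
All parameters are unknown, and $\Sigma$ is an arbitrary positive definite matrix.

\paragraph{Loss function}
A correction consists of data-dependent maps $g_b:\R^d\to\R^d$, and replaces $X_{bi}$
by $X_{bi}-g_b(X_{bi})$. Put $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$ and
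\[
h=\frac1n\sum_{b,i}\|g_b(X_{bi})-\beta_{ba_{bi}}\|_\Sigma^2,\qquad
H=\frac1B\sum_b\E\left[\|g_b(X_b)-\beta_{ba_b}\|_\Sigma^2\,\middle|\,g\right],
\]
where $(X_b,a_b)$ is a new cell from batch $b$. Thus $h$ is the loss of \citet{caoma}
in affine invariant form, and $H$ is its out-of-sample version.

\paragraph{Asymptotic regime and rates}
We fix $B$ and $K$ and let $d\to\infty$ with $n=d^{\lambda+o(1)}$, where $\lambda>1$.
Let $\omega$ be a lower bound on the squared Mahalanobis distance between clusters of
one batch; it plays the role of $\mathrm{SNR}^2$ in \citet{caoma}. Set $s=K$ if the
compositions $(w_{bk})_k$ are known to be the same in all batches, and $s=2K-1$
otherwise. We show that the rate of efficient batch correction is
\begin{equation}\label{eq:rate}
\bayes+d^{o(1)}\cR_s,\qquad
\cR_s=\begin{cases}
1,&\lambda\le s/2,\\
d^{s/2}/n,& s/2<\lambda<K,\\
d/n,&\lambda>K.
\end{cases}
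\end{equation}
With unlimited computation, $\cR_s$ is replaced by $d/n$ for every $\lambda>1$.

\medskip
Section \ref{sec:method} describes the algorithm, Section \ref{sec:theory} states the
lower and upper bounds, and Section \ref{sec:disc} discusses their scope. All proofs
are in the appendix.

\section{Methodology}\label{sec:method}

Let $\bar m_b=\sum_kw_{bk}m_{bk}$ and $\theta_{bk}=m_{bk}-\bar m_b$. Let $M_b$ equal
$\theta_{bk}$ with probability $w_{bk}$, and let $\kappa_{bp}$ be its cumulant tensor
of order $p$. The $p$-th cumulant of $X_{bi}$ is $\kappa_{b2}+\Sigma$ for $p=2$ and
$\kappa_{bp}$ for $p\ge3$. Hence the tensors
\begin{equation}\label{eq:tensors}
\Delta_{bj}=\kappa_{bj}-\kappa_{1j}\quad(j\ge2),\qquad
\kappa_{b,l+j}[u^l]\quad(j\ge1,\ l\ge0,\ l+j\ge3)
\end{equation}
can be estimated without knowing $\Sigma$. Here $[u^l]$ contracts $l$ indices with a
unit vector $u$. We identify a symmetric tensor $T$ of order $j$ with its
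$d\times d^{j-1}$ unfolding and write $G(T)=TT^\top$. For the tensors in
\eqref{eq:tensors}, the range of $G(T)$ lies in the span of the $\theta_{bk}$, whose
dimension is at most $r=BK$.

To estimate $G(T)$ we use a formula of \citet{good}. Take $p\ge2$ independent cells
$X_1,\dots,X_p$ from one batch and put
\begin{equation}\label{eq:good}
W=\sum_{t=1}^p\zeta^tX_t,\qquad \zeta=\exp(2\pi\sqrt{-1}/p).
\end{equation}
Since $\sum_t\zeta^{tq}=0$ for $1\le q<p$, the cumulants of $W$ of order below $p$
vanish, and $p^{-1}\E W^{\otimes p}$ is the $p$-th cumulant of $X_1$. We average the
real part of $p^{-1}(u^\top W)^lW^{\otimes j}$, with $p=l+j$, over disjoint groups of
$p$ cells. For $\Delta_{bj}$ we subtract two such averages with $l=0$. Doing this on
the two halves of a subsample gives independent unbiased estimates $\hat T,\hat T'$ of
$T$. We let $\hat G(T)$ be the symmetric part of $\hat T\hat T'^\top$.

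Algorithm \ref{alg} uses the bounds $\alpha$ and $\Omega$ of Section \ref{sec:prelim}.
With $C_0$ a sufficiently large constant, put
\[
R=2\sqrt\Omega,\qquad \tau=(\Omega\log n)^{C_0}\frac{d^{s/2}}{n},\qquad
\cJ=\{(l,j):0\le l<2K,\ 1\le j\le K,\ l+j\ge3\}.
\]

\begin{algorithm}[ht]
\caption{Batch correction by cumulant contrasts}\label{alg}
If $\lambda\le s/2$, return $g_b\equiv0$. Otherwise split each batch into four equal
folds. Step $t$ uses fold $t$ for $t\le4$, and the returned corrections use all cells.
\begin{enumerate}
\item \textbf{Standardize.} Change affine coordinates so that batch 1 has sample mean
$0$ and sample covariance $I_d$. Let $\hat S_b$ be the sample covariance of batch $b$
in these coordinates.
\item \textbf{Contrast} (skip if $\lambda>K$). Let
$\hat A=\sum_{b=2}^B\sum_{j=2}^s\hat G(\Delta_{bj})$. If $\|\hat A\|\le\tau$, return
$g_b\equiv\bar X_b-\bar X$, the batch mean minus the grand mean. Otherwise let
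$u_1,\dots,u_r$ be the top eigenvectors of $\hat A$.
\item \textbf{Complete.} Let
$\hat A'=\sum_{b=1}^B\sum_{t=1}^r\sum_{(l,j)\in\cJ}\hat G(\kappa_{b,l+j}[u_t^l])$,
or $\hat A'=\sum_{j=3}^{2K}\hat G(\kappa_{1j})$ if $\lambda>K$. Let $V$ be the span of
its top $r$ eigenvectors. Let $U\in\R^{d\times d_0}$ be an orthonormal basis of
$\sum_b\hat S_b^{-1}V$.
\item \textbf{Fit.} For each $v$ in a $1/n$-net of the unit sphere of $\R^{d_0}$,
compute the first $2K$ sample moments of $v^\top U^\top X_{1i}$, clipped to
$[-R-\log n,R+\log n]$. Search a $1/n$-net of the parameters of mixtures
$\sum_k w_k\cN(\nu_k,\Psi)$ with $w_k\ge\alpha$, $\|\nu_k\|\le R$ and
$(4\Omega)^{-1}I\preceq\Psi\preceq2I$. Keep the $(\hat w,\hat\nu,\hat\Psi)$ whose
largest deviation from these moments is smallest.
\item \textbf{Correct.} Label all cells of all batches by
$\hat a(x)=\arg\min_k\|U^\top x-\hat\nu_k\|_{\hat\Psi}$. Insert the resulting cluster
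means and proportions into \eqref{eq:beta} to get $\hat\beta_{bk}$. Return
$g_b(x)=\hat\beta_{b\hat a(x)}$.
\end{enumerate}
Corrections are returned in the original coordinates.
\end{algorithm}

The tensors that are formed have order at most $2K$, and $d_0\le B^2K$. The running
time is therefore polynomial in $n$ and $d$ for fixed $B$ and $K$. The algorithm is
meant to establish the rate, and we make no claim about its practical performance.

\section{Theoretical Results}\label{sec:theory}

We first fix the parameter spaces and the model of computation, then give the lower
bounds, and end with the guarantees for Algorithm \ref{alg}.

The new arguments are the dichotomy behind Step 2, the completion lemma behind Step 3
(Lemma \ref{lem:complete}), and the perturbation used in the lower bound. The other
tools are borrowed. The cost $d^{j/2}$ of spectral estimation from an order-$j$ tensor
is familiar from tensor PCA and non-Gaussian component analysis \citep{hss,dudeja}.
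Using known directions to find further ones is the principle behind leap exponents in
multi-index models \citep{abbe,damian}. Our moment comparisons follow \citet{lindsay},
\citet{wuyang} and \citet{doss}, and the use of real algebraic geometry to make them
quantitative follows \citet{belkin}.

\subsection{Preliminaries}\label{sec:prelim}

Let $\cS_{2K-1}$ be the set of parameters of \eqref{eq:model} such that, for all $b$
and all $k\ne l$,
\[
w_{bk}\ge\alpha,\qquad \|\beta_{bk}\|_\Sigma^2\le\Gamma,\qquad
\omega\le\|m_{bk}-m_{bl}\|_\Sigma^2\le\Omega.
\]
Let $\cS_K$ be the subset on which $w_{bk}$ does not depend on $b$. Every statement
about $\cS_s$ applies to both $s=K$ and $s=2K-1$.

\begin{condition}\label{c1}
$B,K\ge2$, $\alpha>0$ and $\lambda>1$ are fixed, and $n=d^{\lambda+o(1)}$ as
$d\to\infty$. Moreover $1\le\Gamma=o(\omega)$, $\omega\le\Omega=d^{o(1)}$ and
$\log\Omega=o(\omega)$.
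\end{condition}

Constants $c,C>0$ depend only on $B,K,\alpha,\lambda$ and may change between
occurrences. The lower bounds also need the parameter space to be large enough.

\begin{condition}\label{c2}
$\Omega\ge C_K\omega$ for a sufficiently large constant $C_K$, and $\alpha<\alpha_K$,
where $\alpha_K$ is the smallest weight of the $K$-point Gauss--Hermite quadrature of
$\cN(0,1)$.
\end{condition}

For example, $\alpha_2=1/2$, $\alpha_3=1/6$ and $\alpha_4\approx0.046$.

\begin{definition}[\citealp{feldman}]
A \emph{statistical query (SQ) algorithm with sample size $n$} sees the data only
through adaptively chosen queries $(b,f)$, where $f:\R^d\to[0,1]$. An oracle may answer
with any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p=\E f(X_{bi})$.
\end{definition}

\subsection{Statistical and Computational Lower Bounds}

The first theorem records the benchmark with unlimited computation. As in
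\citet{caoma}, the lower bound is in expectation and the upper bound is in probability.

\begin{theorem}\label{thm:stat}
Under Conditions \ref{c1} and \ref{c2},
\[
\inf_g\sup_{\cS_s}\E h\ge\bayes+c\,\frac dn.
\]
Under Condition \ref{c1}, Steps 1, 4 and 5 of Algorithm \ref{alg} with $U=I_d$, which
take exponential time, give $h\le\exp(-(1+o(1))\omega/8)+d^{1+o(1)}/n$ with
probability $1-o(1)$, uniformly over $\cS_s$.
\end{theorem}

\begin{theorem}\label{thm:sq}
Assume Conditions \ref{c1} and \ref{c2}, $\lambda<K$ and $D=d^{o(1)}$. Consider a
possibly randomized SQ algorithm with sample size $n$ and at most $e^D$ queries.
\begin{enumerate}
\item[(a)] If it outputs a correction, then for some parameter in $\cS_s$ and some
oracle, with probability $1-o(1)$,
\[
H\ge\bayes+c\min\left\{1,\frac{d^{s/2-o(1)}}{n}\right\}.
\]
\item[(b)] If it outputs a classifier, then for some parameter in $\cS_K$ with all
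$\beta_{bk}=0$ and some oracle, with probability $1-o(1)$ its accuracy under the best
relabeling is at most $\max_kw_{1k}+o(1)$.
\end{enumerate}
\end{theorem}

Part (b) is the barrier of \citet{dks}, stated for clustering so that it can be
compared with part (a). For part (a) we deform their construction in one batch, moving
the cluster centers while preserving the first $s-1$ moments. The same instance is hard
in the low-degree framework \citep{kwb}.

\begin{proposition}\label{prop:ld}
Under the assumptions of Theorem \ref{thm:sq}, there are a prior on $\cS_s$ and a
number $\varrho=d^{-o(1)}\cR_s$ with the following properties. Let $\mathbb P$ be the
law of $2n$ cells under this prior, and let $\mathbb Q$ be the law of $2n$ independent
$\cN(0,I_d)$ vectors.
\begin{enumerate}
\item[(a)] $|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le o(1)\sqrt{\Var_{\mathbb Q}f}$,
uniformly over polynomials $f$ of degree at most $D$.
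\item[(b)] Any polynomial-time correction from $n$ cells that has $H\le\varrho$ with
probability $1-o(1)$ under the prior yields a polynomial-time test of $\mathbb Q$
against $\mathbb P$ with vanishing errors.
\end{enumerate}
\end{proposition}

These results are proved in Sections \ref{app:stat} and \ref{app:sq}. Theorem
\ref{thm:sq} and Proposition \ref{prop:ld} concern restricted classes of algorithms.
They are evidence, and not a proof, that no polynomial-time algorithm does better.

\subsection{High Probability Error Bounds in Polynomial Time}

\begin{theorem}\label{thm:upper}
Assume Condition \ref{c1} and $\lambda\ne K$. Uniformly over $\cS_s$, with probability
$1-o(1)$, Algorithm \ref{alg} satisfies
\[
\max\{h,H\}\le\bayes+d^{o(1)}\cR_s.
\]
\end{theorem}

This matches Theorem \ref{thm:sq}(a) for $\lambda<K$ and Theorem \ref{thm:stat} for
$\lambda>K$. It needs no initialization, no bound on the condition number of $\Sigma$,
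and no lower bound on the differences between batch effects. For $s/2<\lambda<K$ the
correction is consistent on all of $\cS_s$, although by Theorem \ref{thm:sq}(b) no
efficient SQ algorithm beats the constant classifier on all of $\cS_s$.

When the batch effects do differ between clusters, they become a resource.

\begin{theorem}\label{thm:help}
Assume Condition \ref{c1} and $\lambda>s/2$, and fix $\delta>0$. Uniformly over the
parameters in $\cS_s$ with
\begin{equation}\label{eq:diff}
\max_{b,k,l}\|\beta_{bk}-\beta_{bl}\|_\Sigma^2\ge d^{s/2+\delta}/n,
\end{equation}
the following holds with probability $1-o(1)$. Algorithm \ref{alg} reaches Step 5, and
$h$, $H$ and the fraction of mislabeled cells (after one relabeling common to all
batches) are at most
\[
\bayes+\frac{d^{1+o(1)}}{n}.
\]
\end{theorem}

\begin{remark}
\citet{caoma} assume, as a regularity condition, that the batch effects of distinct
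clusters differ by at least a constant. Measured in $\|\cdot\|_\Sigma$, this implies
\eqref{eq:diff} for small $\delta$ whenever $\lambda>s/2$. In high dimension that
condition therefore changes the complexity of the problem. With equal compositions, it
lowers the sample size for efficient optimal clustering from $d^K$ to at most about
$d^{K/2}$.
\end{remark}

Theorems \ref{thm:upper} and \ref{thm:help} are proved in Section \ref{app:upper}.

\section{Discussion}\label{sec:disc}

\paragraph{The connection between batch correction and clustering}
The lower bound of \citet{caoma} says that correction requires clustering to the
extent that batch effects differ between clusters. Our results add a computational
counterpart: the same differences make the clusters easier to find. The hardest batch
effects therefore have intermediate size. Their squared size is about $d^{s/2}/n$,
just too small to reveal the clusters. Once $n$ passes $d^K$, a single batch reveals
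them, and for $s>2$ the second term of \eqref{eq:rate} drops abruptly from $d^{s/2}/n$
to $d/n$.

Composition matters here for a purely computational reason. The statistical rate is the
same on $\cS_K$ and $\cS_{2K-1}$, while the efficient thresholds differ by the factor
$d^{(K-1)/2}$. Changes in the proportions can mask a movement of the centers in $K-1$
further moments.

\paragraph{Potential future works}
The lower bounds apply a fortiori to cluster-specific covariances, but Algorithm
\ref{alg} does not, and we do not know the thresholds for that model. The weight
$\alpha_K$ in Condition \ref{c2} is exponentially small in $K$. By \citet{anderson},
the exponents are smaller for nearly balanced clusters and large $K$, and their exact
dependence on $\alpha$ is open. We have also not treated the window $\lambda=K$, or
batch effects comparable to the separation.

\appendix

\section{Proof of Theorem \ref{thm:stat}}\label{app:stat}

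The upper bound is proved in Step 4 of Section \ref{app:upper}. For the lower bound it
suffices to obtain each term separately on $\cS_K$. Take $\Sigma=I_d$, $w_{bk}=1/K$ and
$\mu_k=k\sqrt\omega\,e_1$.

\paragraph{Step 1}
Let $\beta_{11}=-\beta_{21}=e_2$, and let all other batch effects be zero. With the
parameter known, only $X_{1i}$ carries information about $a_{1i}$. Let $\phi_1,\phi_2$
be the densities of clusters 1 and 2 in batch 1. Since $\|y-e_2\|^2+\|y\|^2\ge1/2$ for
all $y$, both $\E h$ and, for every $g$, the loss $H$ are at least
\begin{equation}\label{eq:bayes}
\frac1{2BK}\int\min\{\phi_1,\phi_2\}
=\frac1{BK}\Phi\left(-\frac{\sqrt{\omega+1}}2\right)=\bayes,
\end{equation}
where $\Phi$ is the standard normal distribution function.

\paragraph{Step 2}
Let $\beta_{1k}=-\beta_{2k}=\vartheta$ for all $k$, with $\vartheta$ uniform on
$\{\pm n^{-1/2}\}^d$, and let the other batch effects be zero. Reveal the labels. The
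coordinates of $\vartheta$ then give $d$ independent two-point problems, each with
Kullback--Leibler divergence at most 2. Every estimator of $\vartheta$, including
$g_1(X_{1i})$, has Bayes risk at least $cd/n$. \qed

\section{Proofs of Theorem \ref{thm:sq} and Proposition \ref{prop:ld}}\label{app:sq}

\paragraph{Step 1: a deformation of Gaussian quadrature}
Let $x_k(0)$ and $w_k(0)$ be the nodes and weights of the $K$-point Gauss--Hermite
quadrature. This law has the moments of $\cN(0,1)$ up to order $2K-1$. We construct a
smooth curve $(x(t),w(t))$ of $K$-point laws, for small $t$, along which the moments of
order below $s$ are constant and $x'(0)\ne0$.

For $s=K$, keep $w(t)=w(0)$. The map $x\mapsto(\sum_kw_kx_k^j)_{j=1}^K$ has an
invertible Vandermonde Jacobian at $x(0)$. By the inverse function theorem we can
increase the last moment by $t$ and hold the others fixed, and then $x'(0)\neq0$.

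For $s=2K-1$, do the same with the map $(x,w)\mapsto(\sum_kw_kx_k^j)_{j=0}^{2K-1}$.
Its Jacobian is a confluent Vandermonde matrix with rescaled columns, hence invertible.
If $x'(0)=0$, then $\sum_kw_k'(0)x_k(0)^j=0$ for $j<K$, so $w'(0)=0$. This is
impossible because the last moment has derivative 1.

\paragraph{Step 2: the hard parameters}
Let $g_0$ be half the smallest gap between the nodes $x_k(0)$, and define
$\sigma\asymp\omega^{-1/2}$ by $(1-\sigma^2)/\sigma^2=\omega/g_0^2$. For a small
constant $c_0$, put
\[
N=\lceil n^2e^D\rceil,\qquad \rho^2=\frac{6\log N}{d}=d^{-1+o(1)},\qquad
t^2=\min\left\{\frac{c_0}{\omega},\frac1{n\rho^s\log n}\right\}.
\]
Let $t_1=t$ and $t_b=0$ for $b\ge2$. For a unit vector $u$, set
\[
\Sigma_u=I_d-(1-\sigma^2)uu^\top,\qquad m_{bk}=\sqrt{1-\sigma^2}\,x_k(t_b)\,u,\qquad
w_{bk}=w_k(t_b).
\]
The squared separations lie in $[\omega,C_K\omega]$, and the weights exceed $\alpha$
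for large $d$. By \eqref{eq:beta}, $\|\beta_{bk}\|_{\Sigma_u}^2\le C\omega t^2\le1$. So
the parameter belongs to $\cS_s$. Since $x'(0)\ne0$, there is a cluster $k_0$ with
$\beta_{1k_0}=\delta_0u$, where $|\delta_0|\ge ct$ and $\delta_0$ does not depend on $u$.

Let $Q=\cN(0,I_d)$, and let $\psi_j$ be the orthonormal Hermite polynomials. The law of
batch $b$ has density
\[
L_{b,u}(x)=1+\sum_{j\ge1}c_j(t_b)\psi_j(u^\top x),\qquad
c_j(t)=(1-\sigma^2)^{j/2}\sum_kw_k(t)\psi_j(x_k(t)),
\]
with respect to $Q$. We have $c_j(t)=0$ for $1\le j<s$ and $|c_j(t)|\le Ct$ for
$s\le j<2K$. The density of $\cN(m,\sigma^2)$ with respect to $\cN(0,1)$ has squared
$L^2$ norm $\exp(m^2/(2-\sigma^2))/(\sigma\sqrt{2-\sigma^2})$. Hence $L_{b,u}$ and the
density of each of its components have squared $L^2(Q)$ norm at most
$\chi=C\sqrt\omega$. Because $\lambda<K$,
\begin{equation}\label{eq:corr}
\upsilon:=\max_b\sum_{j\ge1}c_j(t_b)^2\rho^j\le Ct^2\rho^s+\chi\rho^{2K}=o(1/n).
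\end{equation}
Also $\langle L_{b,u}-1,L_{b,v}-1\rangle_Q=\sum_{j\ge1}c_j(t_b)^2(u^\top v)^j$.

Two uniform unit vectors satisfy $|u^\top v|>\rho$ with probability at most
$2e^{-d\rho^2/2}=2N^{-3}$. So there is a set $\cU$ of $N$ unit vectors whose pairwise
inner products are at most $\rho$ in absolute value.

\paragraph{Step 3: the queries do not reveal $u$}
This step is the argument of \citet{feldman}. Let the oracle answer $p_0=\E_Qf$
whenever that is allowed, and the true value $p$ otherwise. If $p_0$ is not allowed,
then
\[
0<\Var_Qf\le p_0(1-p_0)\le p(1-p)+|p-p_0|\le2n(p-p_0)^2.
\]
Suppose that this happens, for a given query, for $m$ vectors $u\in\cU$. Summing over
them with suitable signs gives
\[
m\sqrt{\frac{\Var_Qf}{2n}}\le\Big\langle f-p_0,\sum_u\pm(L_{b,u}-1)\Big\rangle_Q
\le\sqrt{\Var_Qf}\,\sqrt{m\chi+m^2\upsilon}.
\]
By \eqref{eq:corr}, $m\le4n\chi$. Fix the random seed and run the algorithm with all
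answers equal to $p_0$. For all but a fraction $4n\chi e^D/N=o(1)$ of $\cU$, the actual
run coincides with this one. It therefore suffices to show that any \emph{fixed} output
fails for a fraction $1-o(1)$ of $\cU$, uniformly in the output. Averaging over the seed
then gives one $u$ at which the algorithm fails with probability $1-o(1)$.

\paragraph{Step 4: proof of Theorem \ref{thm:sq}}
For (a), fix $g_1$ and let
\[
E_u=\{x:\|g_1(x)-\delta_0u\|_{\Sigma_u}<|\delta_0|/(2\sigma)\}.
\]
On $E_u$, the vector $y=g_1(x)/\delta_0$ satisfies $u^\top y\ge1/2$ and
$\|y\|\le2/\sigma$. If $x$ lies in $m$ of these sets, summing over them gives
$m/2\le(2/\sigma)\sqrt{m+m^2\rho}$. Since $\rho=o(\sigma^2)$, we get $m\le C\omega$.
Thus the average of $Q(E_u)$ over $\cU$ is at most $C\omega/N$.

By Cauchy--Schwarz, cluster $k_0$ of batch 1 gives $E_u$ probability at most
$\sqrt{\chi Q(E_u)}$. This is $o(1)$ for a fraction $1-o(1)$ of $\cU$. For these $u$,
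\[
H\ge c\,\delta_0^2/\sigma^2\ge c\,\omega t^2\ge c\min\{1,d^{s/2-o(1)}/n\}.
\]
If the exponential term is the larger one, we use the parameter of \eqref{eq:bayes}
instead.

For (b), take $t=0$, so that the batches have the same law. Let $L^k_u$ be the density
of cluster $k$ with respect to $Q$. Its Hermite expansion gives
$|\langle L_u^k-1,L_v^k-1\rangle_Q|\le\chi\rho$ for distinct $u,v\in\cU$. For any fixed
set $E$, choosing signs as above,
\[
\frac1N\sum_{u\in\cU}|\langle L_u^k-1,\mathbf 1_E\rangle_Q|\le\sqrt{\chi/N+\chi\rho}=o(1).
\]
Apply this to the sets $\{\hat a=l\}$. For a fraction $1-o(1)$ of $\cU$, the accuracy
under each relabeling $\varsigma$ is $\sum_kw_k(0)Q(\hat a=\varsigma(k))+o(1)$, which
is at most $\max_kw_k(0)+o(1)$. \qed

\paragraph{Step 5: proof of Proposition \ref{prop:ld}}
Use the parameters of Step 2 with $u$ uniform on the sphere, and let
$\varrho=t^2/\log n$. Write
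\[
\prod_b\Big(1+\sum_{j\ge1}c_j(t_b)^2z^j\Big)^{2n/B}=\sum_m\gamma_mz^m,\qquad\gamma_m\ge0.
\]
The projection of $d\mathbb P/d\mathbb Q$ on polynomials of degree at most $D$ has
squared norm $\sum_{m\le D}\gamma_m\E(u^\top v)^m$, where $u,v$ are independent. For
$1\le m\le D$ we have $|\E(u^\top v)^m|\le(m/d)^{m/2}\le\rho^m$. The squared norm is
thus at most $e^{2n\upsilon}=1+o(1)$, which proves (a).

For (b), train the correction on $n$ cells. Evaluate $g_1$ at $\lceil\log n\rceil$ fresh
cells of batch 1 and normalize the nonzero values to unit vectors. Project the remaining
fresh cells of batch 1 on each of these vectors. Reject if some empirical distribution
function is at uniform distance more than $\alpha/4$ from $\Phi$. Under $\mathbb Q$, the
Dvoretzky--Kiefer--Wolfowitz inequality shows that this has probability $o(1)$.

Under $\mathbb P$, we have $\|\cdot\|\le\|\cdot\|_{\Sigma_u}$ and $H=o(\delta_0^2)$ with
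probability $1-o(1)$. By Markov's inequality, a fresh cell of type $k_0$ then gives a unit
vector within $o(1)$ of $\pm u$, with probability $1-o(1)$. The law of the projection on
it converges weakly to the quadrature law. That law has atoms of mass above $\alpha$, so
it is at uniform distance at least $\alpha/2$ from $\Phi$. The test therefore rejects
with probability $1-o(1)$. \qed

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:help}}\label{app:upper}

From now on, $x\lesssim y$ means $x\le C(\Omega\log n)^Cy$. This factor is $d^{o(1)}$.
We intersect a bounded number of events of probability $1-o(1)$, uniformly in the
parameter, and take $d$ large. If $\lambda\le s/2$, both losses are at most
$\Gamma=d^{o(1)}$, so assume $\lambda>s/2$.

\paragraph{Step 1: standardization}
The covariance $S_b=\Sigma+\sum_kw_{bk}\theta_{bk}\theta_{bk}^\top$ of batch $b$
satisfies $\Sigma\preceq S_b\preceq(1+\Omega)\Sigma$. The vector
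$\Sigma^{-1/2}(X_{bi}-\bar m_b)$ has sub-Gaussian norm at most $C\sqrt\Omega$. By
standard bounds \citep[Section 4.7]{vershynin}, the sample means have error
$\lesssim\sqrt{d/n}$ in $\|\cdot\|_\Sigma$, and
$\|S_b^{-1/2}\hat S_bS_b^{-1/2}-I_d\|\lesssim\sqrt{d/n}$.

These bounds, the parameter spaces and the losses are affine invariant. We work in the
standardized coordinates, conditionally on fold 1 when analyzing the other folds. There
\[
(4\Omega)^{-1}I_d\preceq\Sigma\preceq2I_d,\qquad \|m_{bk}\|,\|\theta_{bk}\|\le R,\qquad
\|\hat S_b^{-1}-S_b^{-1}\|\lesssim\sqrt{d/n}.
\]
In particular $\|x\|\lesssim\|x\|_\Sigma\lesssim\|x\|$. Define
\[
\epsilon=\max_{b,k}\big(\|\theta_{bk}-\theta_{1k}\|+|w_{bk}-w_{1k}|\big),\qquad
\Delta=\max_b\max_{2\le j\le s}\|\Delta_{bj}\|_F.
\]
We use four lemmas, proved in Section \ref{app:lemmas}.

\begin{lemma}\label{lem:visible}
On $\cS_s$, we have $\epsilon\lesssim\Delta$.
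\end{lemma}

\begin{lemma}\label{lem:gram}
Let $T$ be a tensor of order $j$ in \eqref{eq:tensors}, with $l+j\le3K$ and $u$
independent of the fold used. With probability $1-o(1)$,
\[
\|\hat G(T)-G(T)\|\lesssim\|T\|_F\sqrt{d/n}+d^{\max\{j,2\}/2}/n.
\]
\end{lemma}

\begin{lemma}\label{lem:complete}
Let $(Y,Z)$ have mean zero and equal $(y_k,z_k)\in[-1,1]^2$ with probability
$w_k\ge\alpha$, for $k\in[K]$. The points need not be distinct. Let $\kappa(l,j)$ be the
joint cumulant of $l$ copies of $Y$ and $j$ copies of $Z$. Then
\[
\max_k|y_k|\cdot\max_k|z_k|\le C\max_{(l,j)\in\cJ}|\kappa(l,j)|^c,\qquad
\max_k|z_k|\le C\max_{3\le j\le2K}|\kappa(0,j)|^c.
\]
\end{lemma}

\begin{lemma}\label{lem:fit}
Let $U$ have $d_0\le d$ orthonormal columns and be independent of fold 4. Put
$\nu_k=U^\top m_{1k}$ and $\Psi=U^\top\Sigma U$. With probability $1-o(1)$, the fit in
Algorithm \ref{alg} satisfies
$\|\hat\Psi-\Psi\|+\max_k\min_l\|\hat\nu_l-\nu_k\|\le d^{-c}$.
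\end{lemma}

\paragraph{Step 2: the dichotomy}
Suppose $\lambda\le K$. The matrix $A=\sum_{b,j}G(\Delta_{bj})$ is positive
semidefinite with rank at most $r$, so $\Delta^2/r\le\|A\|\le Bs\Delta^2$. Put
$\eta^2=\tau/\log n$. For $C_0$ large enough, Lemma \ref{lem:gram} gives
\begin{equation}\label{eq:A}
\|\hat A-A\|\le\Delta\eta+\eta^2.
\end{equation}

\emph{Case 1: $\|\hat A\|\le\tau$.} Then $\Delta^2/r\le\tau+\Delta\eta+\eta^2$, so
$\Delta^2\le C\tau$. Lemma \ref{lem:visible} gives $\epsilon^2\lesssim d^{s/2}/n$. In
\eqref{eq:beta} we have $|\pi_{b'k}-1/B|\le C\epsilon$ and
$\|m_{bk}-m_{b'k}-(\bar m_b-\bar m_{b'})\|\le2\epsilon$. Therefore, for all $b$ and $k$,
\begin{equation}\label{eq:shift}
\Big\|\beta_{bk}-\Big(\bar m_b-\frac1B\sum_{b'}\bar m_{b'}\Big)\Big\|_\Sigma^2
\lesssim\frac{d^{s/2}}n.
\end{equation}
Centering thus has $\max\{h,H\}\lesssim d^{s/2}/n+d/n$, as Theorem \ref{thm:upper}
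requires. The shift in \eqref{eq:shift} does not depend on $k$, so \eqref{eq:shift}
contradicts \eqref{eq:diff}. Hence this case does not occur in Theorem \ref{thm:help}.

\emph{Case 2: $\|\hat A\|>\tau$.} Then $Bs\Delta^2+\Delta\eta+\eta^2>\eta^2\log n$. So
$\eta=o(\Delta)$, and \eqref{eq:A} is $o(\Delta^2)$. Let $\Pi$ project on the span of
$u_1,\dots,u_r$, and choose $(b,j)$ with $\|\Delta_{bj}\|_F=\Delta$. By Lemma
\ref{lem:tech}(b), the unfolding satisfies
\[
\|(I-\Pi)\Delta_{bj}\|_F^2\le\operatorname{tr}\big((I-\Pi)A(I-\Pi)\big)
\le2r\|\hat A-A\|=o(\Delta^2).
\]
The tensor is symmetric, so projecting one index at a time gives
$\|\Pi^{\otimes j}\Delta_{bj}\|_F\ge\Delta/2$.

Put $\ell=\max_{b',k}\|\Pi\theta_{b'k}\|\le R$. By the moment-cumulant formula,
$\Pi^{\otimes j}\kappa_{bj}$ is a fixed linear combination of boundedly many terms
\[
w_{bk_1}\cdots w_{bk_q}\ \Pi\theta_{bl_1}\otimes\cdots\otimes\Pi\theta_{bl_j}.
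\]
Replace $b$ by $1$ in one factor at a time. Using $j\ge2$ and Lemma
\ref{lem:visible}, we obtain
\[
\Delta/2\le\|\Pi^{\otimes j}\Delta_{bj}\|_F\le C\epsilon(\ell^{j-1}+\ell^j)
\lesssim\Delta\,\ell.
\]
The size $\Delta$ of the contrast cancels, leaving $\ell\gtrsim1$. So there are a batch
$b_*$ and a vector $u\in\{u_1,\dots,u_r\}$ with
\begin{equation}\label{eq:foothold}
\max_k|u^\top\theta_{b_*k}|\gtrsim1.
\end{equation}

\paragraph{Step 3: completion}
Suppose that Case 2 holds or that $\lambda>K$; in the latter case put $b_*=1$. Let $A'$
be $\hat A'$ with $G$ in place of $\hat G$. Every tensor in this sum has
$\|T\|_F\lesssim1$. Its order is at most $K\le s$ if $\lambda\le K$, and at most $2K$
otherwise. In both cases Lemma \ref{lem:gram} gives $\|\hat A'-A'\|\le d^{-c}$.

Let $z\perp V$ be a unit vector. By Lemma \ref{lem:tech}(b), each of these tensors
satisfies
\[
\langle T,z^{\otimes j}\rangle^2\le z^\top G(T)z\le z^\top A'z\le2d^{-c}.
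\]
For batch $b_*$, the numbers $\langle T,z^{\otimes j}\rangle$ are the joint cumulants of
$u^\top M_{b_*}$ and $z^\top M_{b_*}$ indexed by $\cJ$. Divide both variables by $R$, and
apply the first bound of Lemma \ref{lem:complete} together with \eqref{eq:foothold}. If
$\lambda>K$, apply the second bound to $z^\top M_1/R$ instead. In either case
$|z^\top\theta_{b_*k}|\le d^{-c}$ for all $k$. Thus every $\theta_{b_*k}$ is within
$d^{-c}$ of $V$.

Fix $k\ne l$ and let $x=\theta_{b_*k}-\theta_{b_*l}$. The vector
\[
y=S_{b_*}\Sigma^{-1}x=x+\sum_qw_{b_*q}(\theta_{b_*q}^\top\Sigma^{-1}x)\,\theta_{b_*q}
\]
is within $d^{-c}$ of $V$. Hence $\Sigma^{-1}x=S_{b_*}^{-1}y$ is within $d^{-c}$ of
$\hat S_{b_*}^{-1}V\subset\mathrm{range}(U)$. For every vector $x'$,
\[
\|U^\top x'\|_\Psi=\sup_{0\neq v\in\mathrm{range}(U)}\frac{v^\top x'}{\sqrt{v^\top\Sigma v}}
\le\|x'\|_\Sigma.
\]
Taking $v$ close to $\Sigma^{-1}x$ gives $\|U^\top x\|_\Psi\ge\sqrt\omega-o(1)$. Passing
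from batch $b_*$ to batch 1 changes $x$ by at most $4\sqrt\Gamma=o(\sqrt\omega)$ in
$\|\cdot\|_\Sigma$. Therefore
\begin{equation}\label{eq:sep}
\min_{k\ne l}\|\nu_k-\nu_l\|_\Psi\ge(1-o(1))\sqrt\omega.
\end{equation}

\paragraph{Step 4: labels and correction}
This step uses only $\lambda>1$, Step 1 and \eqref{eq:sep}. Since \eqref{eq:sep} holds
for $U=I_d$, it also proves the upper bound in Theorem \ref{thm:stat}.

The $\nu_k$ are at distance $\gtrsim1$ from each other. By Lemma \ref{lem:fit}, we can
relabel so that $\|\hat\nu_k-\nu_k\|_\Psi=o(1)$ for all $k$, and we have
$\|\Psi^{-1/2}\hat\Psi\Psi^{-1/2}-I\|=o(1)$. For every batch,
$\|U^\top m_{bk}-\nu_k\|_\Psi\le2\sqrt\Gamma=o(\sqrt\omega)$. So the half-space on which
$\hat a$ prefers $l$ to $k$ is at $\Psi$-distance at least $(1-o(1))\sqrt\omega/2$ from
$U^\top m_{bk}$. A cell is therefore mislabeled only if its noise $Z_{bi}$ falls in one
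of at most $BK^2$ half-spaces, each of Gaussian measure at most
$p_*=\exp(-(1+o(1))\omega/8)$. Lemma \ref{lem:tech}(e) is uniform over half-spaces, so
the fraction of mislabeled cells, over all folds, is
\[
\err\le C\big(p_*+d\log n/n\big)=o(1).
\]

With probability $1-o(1)$, three further bounds hold. The proportions of the true
labels are within $C\sqrt{\log n/n}$ of the $w_{bk}$. The sum of the $Z_{bi}$ over each
true cluster of each batch has norm at most $C\sqrt{nd}$. The $n\times d$ matrix of all
$Z_{bi}$ has operator norm at most $3\sqrt n$.

By the last bound, any signed sum of noise vectors of mislabeled cells has norm at most
$3n\sqrt{\err}$. Each estimated cluster has at least $cn$ cells in each batch. Its mean
and proportion therefore satisfy
\[
\|\hat m_{bk}-m_{bk}\|_\Sigma\le C\big(\sqrt\Omega\,\err+\sqrt{\err}+\sqrt{d/n}\big),
\qquad |\hat w_{bk}-w_{bk}|\le C\big(\err+\sqrt{\log n/n}\big).
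\]
Inserting these into \eqref{eq:beta} and using $\Gamma\le\Omega$ gives
\[
\max\{h,H\}\le2\max_{b,k}\|\hat\beta_{bk}-\beta_{bk}\|_\Sigma^2
+8\Gamma\max\{\err,Kp_*\}\le C\Omega\Big(p_*+\frac{d\log n}n\Big).
\]
Since $\log\Omega=o(\omega)$ and $\Omega=d^{o(1)}$, this is the bound of Theorem
\ref{thm:help}. Together with Case 1, it proves Theorem \ref{thm:upper}. \qed

\section{Proofs of Lemmas \ref{lem:visible}--\ref{lem:fit}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:visible}]
Fix $b$. Apply Lemma \ref{lem:tech}(a) after multiplying by $\Sigma^{-1/2}$. This gives
$v$ with $v^\top\Sigma v=1$ such that $|v^\top x|\ge c\|x\|_\Sigma$ for all vectors $x$
of the form $\theta_{1k}-\theta_{1l}$ or $\theta_{1k}-\theta_{bk}$. Put
$x_k=v^\top\theta_{1k}$ and $y_k=v^\top\theta_{bk}$, ordered so that $x_1<\dots<x_K$.
It suffices to show that $|x_k-y_k|+|w_{1k}-w_{bk}|\lesssim\Delta$.

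The gaps between the $x_k$ are at least $c\sqrt\omega$, and
$|(x_k-x_l)-(y_k-y_l)|\le4\sqrt\Gamma$. So the $y_k$ are also increasing, and the gaps
in both sequences tend to infinity. The variables $v^\top M_1$ and $v^\top M_b$ are
centered and bounded by $\sqrt\Omega$. Their cumulants up to order $s$ differ by
$\lesssim\Delta$, and hence so do their moments. Thus
\begin{equation}\label{eq:test}
\Big|\sum_kw_{bk}f(y_k)-\sum_kw_{1k}f(x_k)\Big|\lesssim\Delta
\end{equation}
for every polynomial $f$ of degree at most $s$ with coefficients $\lesssim1$.

\emph{Equal compositions.} Here $|x_k-y_k|\le4\sqrt\Gamma$, so the intervals $I_k$ with
endpoints $x_k,y_k$ are separated by gaps longer than 2. Give $I_k$ the sign of
$y_k-x_k$, with $+$ in case of a tie. Let $q(x)=\pm\prod_i(x-\xi_i)$, where the $\xi_i$
are the midpoints of the gaps across which the sign changes. Choose the overall sign so
that $q$ has the sign of $I_k$ on each $I_k$. Then $\deg q\le K-1$, and $|q|\ge1$ on
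every $I_k$. With $f(x)=\int_0^xq$, the left side of \eqref{eq:test} is at least
$\alpha\sum_k|x_k-y_k|$.

\emph{Arbitrary compositions.} Take $f(x)=\prod_{l\ne k}(x-x_l)\prod_l(x-y_l)$, of
degree $2K-1$. The left side of \eqref{eq:test} is $w_{1k}|f(x_k)|$. All factors of
$f(x_k)$, except the one from the nearest $y_l$, have modulus at least 1. So
$\min_l|x_k-y_l|\lesssim\Delta$. If one of these minima exceeds 1, then
$\epsilon\lesssim1\lesssim\Delta$ and we are done. Otherwise the map from $k$ to the
nearest $l$ is strictly increasing, hence the identity, and $|x_k-y_k|\lesssim\Delta$.
Finally apply \eqref{eq:test} to the Lagrange polynomial with
$f(x_l)=\mathbf 1\{l=k\}$. Since $|f(y_l)-f(x_l)|\lesssim\Delta$, it gives
$|w_{bk}-w_{1k}|\lesssim\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
Let $W$ be as in \eqref{eq:good} with $p=l+j$. We claim that, for $0\le m<p$, for
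$2\le q\le C\log n$, and for every complex tensor $a$ of order $m$,
\begin{equation}\label{eq:mom}
\|\langle a,W^{\otimes m}\rangle\|_{L^q}\lesssim\|a\|_F.
\end{equation}
Given the labels, $W=\xi+(p\Sigma)^{1/2}\Xi$, where $\|\xi\|\le pR$ and
$\Xi=p^{-1/2}\sum_t\zeta^tZ_t$. If $p=2$, then $m\le1$ and the claim is immediate.

If $p\ge3$, then $\sum_t\zeta^{2t}=0$, so $\Xi$ is a standard circular complex Gaussian
vector. Distinct monomials in its coordinates are orthogonal, which gives
$\E|\langle a',\Xi^{\otimes m'}\rangle|^2\le m'!\,\|a'\|_F^2$. Expanding
$\langle a,W^{\otimes m}\rangle$ gives $2^m$ terms of this form with
$\|a'\|_F\lesssim\|a\|_F$. This proves \eqref{eq:mom} for $q=2$. Gaussian
hypercontractivity, applied given the labels, extends it to larger $q$ at the cost of a
factor $Cq^{m/2}$.

Now fix a real matrix $J$ with $m_0\le d^{3K}$ rows and $d^{j-1}$ columns. For the
second type of tensor in \eqref{eq:tensors}, $\hat TJ^\top$ is the real part of an
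average of at least $cn$ independent copies of
\[
F=p^{-1}(u^\top W)^l\,Wy^\top,\qquad y=JW^{\otimes(j-1)}.
\]
For $\Delta_{bj}$ it is a difference of two such averages. Let $x$ be a complex unit
vector of the appropriate dimension. By \eqref{eq:mom} and Minkowski's inequality, the
$L^q$ norms of $x^*W$, $\|W\|$, $x^*y$ and $\|y\|$ are $\lesssim1$, $\sqrt d$, $\|J\|$
and $\sqrt{m_0}\|J\|$, respectively. H\"older's inequality gives
\[
\|\E FF^*\|\lesssim m_0\|J\|^2,\qquad \|\E F^*F\|\lesssim d\|J\|^2,\qquad
\E\max_i\|F_i\|^2\lesssim dm_0\|J\|^2,
\]
where the last bound uses $q\asymp\log n$. Centering changes these bounds by at most a
constant factor. By Lemma \ref{lem:tech}(d) and $n\ge d$,
\begin{equation}\label{eq:J}
\E\|(\hat T-T)J^\top\|\lesssim\sqrt{(d+m_0)/n}\;\|J\|.
\end{equation}
The choice $J=I$ shows that $\E\|\hat T'\|\lesssim\|T\|_F+\sqrt{(d+d^{j-1})/n}$. Write
\[
\hat T\hat T'^\top-TT^\top=(\hat T-T)\hat T'^\top+T(\hat T'-T)^\top.
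\]
Apply \eqref{eq:J} with $m_0=d$, to the first term conditionally on $J=\hat T'$ and to
the second with $J=T$. This gives the stated bound in expectation. Markov's inequality,
with an extra factor $\log n$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:complete}]
The parameters $(w_k,y_k,z_k)_k$ range over a compact semialgebraic set, and the
cumulants are polynomials in them. By Lemma \ref{lem:tech}(c), it suffices to show that
each left side vanishes when its right side does.

Suppose that $\kappa(l,j)=0$ on $\cJ$. Put $\gamma=\E YZ$ and $v=\E Z^2$. As formal
power series modulo $x^{2K}$ and $t^{K+1}$,
\begin{equation}\label{eq:formal}
\E e^{xY+tZ}=\E e^{xY}\cdot\exp(\gamma xt+vt^2/2).
\end{equation}
The coefficients of $x^lt$ give $\E[Zf(Y)]=\gamma\,\E f'(Y)$ whenever $\deg f\le2K-1$.
By Hermite interpolation, there is such an $f$ with $f=0$ and $f'=1$ on the support of
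$Y$. Hence $\gamma=0$. With $Z_0\sim\cN(0,v)$, identity \eqref{eq:formal} now reads
\[
\E[f(Y)q(Z)]=\E f(Y)\,\E q(Z_0)\qquad(\deg f\le2K-1,\ \deg q\le K).
\]
If $Y$ is not identically zero, it takes at least two values, because it is centered.
One of them, say $y$, is shared by at most $K/2$ indices. Let $f$ interpolate
$\mathbf 1\{Y=y\}$ on the support, and let $q(z)=\prod_{k:y_k=y}(z-z_k)^2$, of degree at
most $K$. The left side is zero and $\E f(Y)>0$, so $\E q(Z_0)=0$. This forces $v=0$,
that is, $Z\equiv0$.

For the second bound, suppose that $\kappa(0,j)=0$ for $3\le j\le2K$. Then $Z$ and $Z_0$
share $2K$ moments. The polynomial $\prod_{k\le K}(z-z_k)^2$ again forces $v=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
The net of directions can be taken to have at most $(3n)^{d_0}$ points. Clipping changes
each moment by $o(1/n)$. By Hoeffding's inequality and a union bound, all sample moments
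have error $\lesssim\sqrt{d/n}$. The model moments are Lipschitz in the direction and in
the parameters, with constant $\lesssim1$. Hence the fitted and the true mixture have
their first $2K$ moments within $\lesssim\sqrt{d/n}$ of each other in every unit
direction.

Consider two univariate mixtures $M+\cN(0,v_1)$ and $M'+\cN(0,v_2)$, each with at most
$K$ atoms, where $v_1\le v_2$. Suppose that they share $2K$ moments. Dividing the moment
series by $e^{v_1t^2/2}$ shows that $M$ and $M'+\cN(0,v_2-v_1)$ share $2K$ moments. Test
against the square of the monic polynomial whose roots are the atoms of $M$. This gives
$v_1=v_2$ and $\operatorname{supp}M'\subset\operatorname{supp}M$. By symmetry the
supports coincide.

After dividing by $R$, the parameters of our projected mixtures lie in a fixed compact
semialgebraic set, on which all weights are at least $\alpha$. Lemma \ref{lem:tech}(c)
therefore gives, for every unit vector $v$,
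\[
|v^\top(\hat\Psi-\Psi)v|+\max_k\min_l|v^\top(\hat\nu_l-\nu_k)|\lesssim(d/n)^c.
\]
This bounds $\|\hat\Psi-\Psi\|$. To bound $\min_l\|\hat\nu_l-\nu_k\|$, choose $v$ by
Lemma \ref{lem:tech}(a) for the $K$ vectors $\hat\nu_l-\nu_k$.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:tech}
\begin{enumerate}
\item[(a)] For any $m$ vectors $x_i$ in a Euclidean space, some unit vector $v$
satisfies $|v^\top x_i|\ge c_m\|x_i\|$ for all $i$, where $c_m>0$ depends only on $m$.
\item[(b)] Let $A\succeq0$ have rank at most $r$, and let $\hat A$ be symmetric. Every
unit vector $z$ orthogonal to the top $r$ eigenvectors of $\hat A$ satisfies
$z^\top Az\le2\|\hat A-A\|$.
\item[(c)] Let $f_1,f_2$ be continuous semialgebraic functions on a compact
semialgebraic set, with $f_2=0$ wherever $f_1=0$. Then $|f_2|\le C|f_1|^c$ for some
$c,C>0$.
\item[(d)] For independent centered complex $d_1\times d_2$ random matrices $F_i$,
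\[
\E\Big\|\sum_iF_i\Big\|\le C\log(d_1+d_2)\Big(\Big\|\sum_i\E F_iF_i^*\Big\|
+\Big\|\sum_i\E F_i^*F_i\Big\|+\E\max_i\|F_i\|^2\Big)^{1/2}.
\]
\item[(e)] Let $Q_n$ be the empirical measure of $n$ independent draws from a law $Q$ on
$\R^d$. With probability at least $1-1/n$, every half-space $E$ satisfies
$Q_n(E)\le2Q(E)+Cd\log n/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $v$ uniform on the unit sphere of the span and use a union bound. For (b),
Weyl's inequality gives $z^\top\hat Az\le\lambda_{r+1}(\hat A)\le\|\hat A-A\|$. Part (c)
is the {\L}ojasiewicz inequality \citep[Corollary 2.6.7]{bcr}. Part (d) follows from
Theorem I of \citet{tropp}. Part (e) follows from the Vapnik--Chervonenkis bound for
relative deviations \citep[Theorem 5.1]{bbl}, since half-spaces have VC dimension $d+1$.
\end{proof}

\end{document}
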